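# Degree thresholds for local search in generalized graph coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized graph coloring problem asks for a $k$-coloring of an edge-weighted graph whose monochromatic edges have minimum total weight. Vredeveld and Lenstra proved it PLS-complete for the FLIP, $m$-FLIP and variable-depth neighborhoods. We show that, for every fixed $k\ge 10$, all three problems are PLS-complete with positive weights and maximum degree $k+\lceil\sqrt k\rceil-1$. For all sufficiently large fixed $k$ this is the exact threshold: with nonnegative weights and any smaller degree, even a global optimum can be found in polynomial time. For every fixed $k\ge3$, we also give instances on which every run of iterative improvement from a given coloring is exponentially long. They have degree $k+1$ for FLIP and $m$-FLIP, and degree $k+3$ for variable-depth search with ties broken by a given vertex order.

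*Keywords:* Graph coloring; Local search; PLS-completeness; Bounded degree

## 1. Introduction

Suppose that the vertices of a graph with integer edge weights must each receive one of $k$ colors, and that we pay the weight of every edge whose ends receive the same color. Minimizing this *cost* is the generalized graph coloring problem (GGCP). It goes back to Carlson and Nemhauser [2] and is the minimization form of max $k$-cut. We write $k$-GGCP when $k$ is fixed. Unless stated otherwise, weights are nonnegative.

Schäffer and Yannakakis [15] showed that finding a local optimum for two colors and single-vertex moves is complete for the class PLS of Johnson et al. [8]. Vredeveld and Lenstra [16, Theorem 6] extended this to the GGCP with the FLIP, $m$-FLIP and VD-FLIP neighborhoods. Their theorem places no bound on the degree. They also noted that their reductions give no lower bound on the running time of iterative improvement for the last two neighborhoods.

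For two colors, much is known about bounded degree. Poljak [14] proved that FLIP terminates in polynomial time on cubic graphs. Monien and Tscheuschner [12] found graphs of degree four on which every run from a given cut is exponential, and Michel and Scott [10] gave a simpler example. Heimann et al. [7] obtained the same behavior at degree three, with arbitrary constraints on pairs of Boolean variables. Elsässer and Tscheuschner [3] proved PLS-completeness of max cut at degree five.

For more colors, Giannakopoulos et al. [5, Theorem D.1] state PLS-hardness for FLIP at degree $k+3$, for every $k$. They give each vertex a clique of its own in order to exclude $k-2$ colors. The difficulty with this approach is to exclude the *same* colors everywhere. Our results confirm their bound for $k\le16$. They also show that, for nonnegative weights and large $k$, it fails unless every PLS problem is solvable in polynomial time. Negative weights behave differently: with them, Hanaka et al. [6] obtain PLS-completeness at degree seven for an unrestricted number of colors.

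The right bound turns out to be

$$\delta_k=k+\lceil\sqrt k\rceil-1 .$$

Emden-Weinert et al. [4] proved that $k$-colorability is NP-complete at degree $\delta_k$, for $k\ge3$. For large $k$, Molloy and Reed [11] proved it polynomially solvable below that degree.

We show that local search has the same threshold when $k$ is large. Section 3 proves PLS-completeness at degree $\delta_k$ for all three neighborhoods and all $k\ge10$. Section 4 solves the weighted problem to optimality below degree $\delta_k$, for sufficiently large $k$. Section 5 gives exponential lower bounds for iterative improvement with all three neighborhoods and all $k\ge3$; for FLIP, they start exactly at degree $k+1$. The exact threshold for PLS-completeness of FLIP remains open for small $k$.

## 2. Neighborhoods and reductions

We use the neighborhoods of [16]. To *flip* a vertex is to give it another color. An *$m$-FLIP* neighbor arises by flipping at most $m$ vertices, where $m$ is fixed, and *FLIP* is the case $m=1$.

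The *VD-FLIP* neighbor is found by a pass in which every vertex is flipped once. Each step makes a cheapest flip of a vertex not yet flipped, even if the cost goes up. Ties are broken by orderings of the vertices and colors, which are part of the instance. The neighbor is the earliest coloring of least cost produced by the pass.

The GGCP is in PLS with each of these neighborhoods, and each of its local optima is FLIP-optimal [16].

A *PLS reduction* maps instances forward and solutions backward in polynomial time, so that local optima are mapped to local optima. It is *tight* [15] if each target instance has a set $R$ of solutions with three properties:

- $R$ contains all local optima.
- Every source solution has a preimage in $R$ that can be computed in polynomial time.
- An improving path with both ends in $R$ and no interior solution in $R$ is mapped to at most one improving move.

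A problem has the *all-exp property* if, for some $\varepsilon>0$, there are instances of arbitrarily large size $N$ with a starting solution from which every run of iterative improvement takes at least $2^{N^\varepsilon}$ iterations.

We use two results on the 2-GGCP with FLIP and positive weights. It is PLS-complete on graphs of maximum degree five [3], and it has the all-exp property on graphs of maximum degree four [12].

## 3. Local optima may be hard to find at the threshold

We first build a graph that supplies many vertices in each of $k-2$ distinct colors. Its building block, a clique joined to a stable set, comes from [4]. For local search we need one more property: the graph must be colorable greedily. Suitable weights will then make every local optimum a proper coloring of it.

The *room* of a vertex set $T$ is $\sum_{v\in T}(\delta_k-\deg v)$.

**Lemma 1.** *Fix $k\ge3$. In time polynomial in $N$, one can construct a graph of maximum degree at most $\delta_k$, an ordering of its vertices, and disjoint vertex sets $T_1,\dots,T_{k-2}$ such that:*

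1. *each $T_j$ has room at least $N$;*
2. *each vertex has at most $k-1$ earlier neighbors;*
3. *in every proper $k$-coloring, each $T_j$ is monochromatic, and these sets have distinct colors.*

**Proof.** Put $t=\lceil\sqrt k\rceil-1$, so that $\delta_k=k+t$ and $(t+1)^2\ge k$. Vertices are ordered by their time of creation. To *attach* a vertex to $T_j$ is to join it to one vertex of $T_j$ whose degree is still below $\delta_k$.

We construct $T_1,\dots,T_{k-2}$ in turn. The set $T_j$ starts as one new vertex, attached to each of $T_1,\dots,T_{j-1}$. It grows by the following step, which has a parameter $i\in\{0,j-1\}$.

- Create a clique $K$ of $k-1-i$ vertices, and attach each of them to $T_j$ and to each of $T_1,\dots,T_i$.
- Create a stable set $S$ of $t+1$ vertices. Join each of them to all of $K$, and attach it to each of $T_1,\dots,T_i$.
- Add $S$ to $T_j$.

A vertex of $K$ gets degree $(k-2-i)+1+i+(t+1)=\delta_k$, and a vertex of $S$ gets degree $k-1$. The step thus uses $k-1-i$ units of the room of $T_j$ and then adds $(t+1)^2\ge k$ units.

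The first step takes $i=j-1$. This is possible because the initial room is $\delta_k-j+1\ge k-j$. Afterwards the room is at least $k$, and all further steps take $i=0$. Each step increases the room, and we continue until it is at least $N+k(\delta_k+1)$. The construction of any later set uses at most $\delta_k+1$ units of it. Hence all attachments are possible, and (1) holds.

Property (2) holds because $K$ is created before $S$.

We prove (3) by induction over the construction. The first vertex of $T_j$ avoids the colors of all earlier sets. In a step, $K$ avoids the $i+1$ colors of $T_1,\dots,T_i,T_j$, so it uses all the other colors. Only the color of $T_j$ is then left for the vertices of $S$. $\square$

Let $d_1=5$, $d_2=d_3=4$, and $d_m=3$ for $m\ge4$.

**Theorem 1.** *Fix $k\ge3$ and $m\ge1$. The $k$-GGCP with positive weights is PLS-complete*

- *for $m$-FLIP, on graphs of maximum degree at most $\max\{\delta_k,\,k-2+d_m\}$;*
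- *for VD-FLIP, on graphs of maximum degree at most $\max\{\delta_k,\,k+3\}$.*

*For $k\ge10$, both bounds equal $\delta_k$. For $m$-FLIP, the reduction from the 2-GGCP with FLIP and maximum degree five is tight.*

**Proof.** Let $G=(V,E)$ be an instance of the 2-GGCP with positive weights and maximum degree five. Let $W$ be its total weight plus one, and put $\Delta=\max\{\delta_k,k-2+d_m\}$.

Replace each $v\in V$ by a path $v^1,\dots,v^m$. By Vizing's theorem, $E$ can be partitioned into six matchings in polynomial time. We assign a position on the path to each matching.

- If $m=1$, all matchings get position 1.
- If $m\in\{2,3\}$, three get position 1 and three get position $m$.
- If $m\ge4$, the positions are $1,1,2,3,m,m$.

An edge $uv$ in a matching with position $h$ becomes the edge $u^hv^h$, with the same weight. We call these edges *light* and all other edges *heavy*. So far the maximum degree is at most $d_m$.

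Add the graph of Lemma 1 with $N=m|V|+(m+1)\delta_k$. Its room guarantees that $|T_j|>m$ for all $j$. Attach every path vertex to every $T_j$. The maximum degree is now at most $\Delta$.

Extend the ordering of Lemma 1 by listing the paths one after the other, each in its natural order. Every vertex then has at most $k-1$ heavy edges to earlier vertices. Let $n$ be the number of vertices. A heavy edge whose later end is the $i$th vertex gets weight $W(\Delta+1)^{n-i}$. These weights have polynomially many bits.

Call a coloring *regular* if no heavy edge is monochromatic. We claim that every FLIP-optimal coloring is regular. Suppose that the $i$th vertex is the later end of a monochromatic heavy edge. Flip it to a color that none of its earlier heavy neighbors has. This saves at least $W(\Delta+1)^{n-i}$. The new monochromatic edges weigh at most $W-1$ if $i=n$, and at most

$$\Delta W(\Delta+1)^{n-i-1}+W-1<W(\Delta+1)^{n-i}$$

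if $i<n$. The flip is therefore improving, which proves the claim.

In a regular coloring $c$, exactly two colors are absent from $T_1\cup\dots\cup T_{k-2}$, and every path alternates between them. Define a 2-coloring $g(c)$ of $G$ by giving $v$ color 1 if $v^1$ has the smaller of these colors, and color 2 otherwise. On the other colorings, let $g$ be constant.

A light edge joins equal positions of two paths, so a regular coloring $c$ has the same cost as $g(c)$. Exchanging the two colors on the path of $v$ is an $m$-FLIP move. It preserves regularity and flips $v$ in $g(c)$. Hence $g$ maps $m$-FLIP-optimal colorings to FLIP-optimal colorings of $G$. The construction for $m=1$ also serves for VD-FLIP, whose local optima are FLIP-optimal.

For tightness, let $R$ be the set of regular colorings. It contains all local optima. A preimage of a 2-coloring of $G$ is found by coloring the graph of Lemma 1 greedily and then coloring the paths. Now consider an improving $m$-FLIP move from $R$. The cost stays below $W$, so the move ends in $R$. Since $|T_j|>m$, no $T_j$ changes color. Each path is therefore unchanged or has its colors exchanged. As the move is improving and flips at most $m$ vertices, exactly one path changes. This is one improving flip in $G$. $\square$

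## 4. Global optima are easy to find below the threshold

A *$k$-reducer* in a graph consists of a clique $K$ of $k-1$ vertices and a stable set $S$, such that every vertex of $K$ is adjacent to all of $S$ and to nothing outside $K\cup S$. Let $\rho(\Delta)$ be the largest integer $\rho$ with $(\rho+1)(\rho+2)\le\Delta$.

Molloy and Reed [11] proved that there is a constant $\Delta_0$ such that the following statements hold whenever $\Delta\ge\Delta_0$ and $k\ge\Delta-\rho(\Delta)$.

**(A)** If a graph has maximum degree at most $\Delta$, chromatic number $k+1$ and no $k$-reducer, then the closed neighborhood of some vertex is not $k$-colorable.

**(B)** For fixed $\Delta$, a $k$-colorable graph of maximum degree at most $\Delta$ can be properly $k$-colored in polynomial time.

Statement (A) is part of their Theorem 5; see also the account in [1]. These results decide whether all conflicts can be avoided. We must also choose the cheapest conflicts when they cannot.

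**Theorem 2.** *There is a constant $k_0$ such that, for every fixed $k\ge k_0$, the $k$-GGCP with nonnegative weights and maximum degree at most $\delta_k-1$ can be solved to optimality in polynomial time.*

Take $k_0=\max\{\Delta_0,10\}$. In this section, put $t=\lceil\sqrt k\rceil-2$ and $\Delta=k+t=\delta_k-1$. Then

$$t\ge2,\qquad 3t<(t+1)^2<k,\qquad (t+1)(t+2)\le\Delta. \tag{1}$$

The last inequality says that $t\le\rho(\Delta)$, so (A) and (B) apply.

We solve a more general problem, in which a vertex may be left uncolored at a nonnegative, possibly infinite, *penalty*. The cost of a partial coloring is the weight of its monochromatic edges plus the penalties of its uncolored vertices. We denote the minimum cost by $\mathrm{opt}(G)$. The GGCP is the case in which all penalties are infinite.

A *block* is a clique $K$ of $k-1$ vertices together with a set $S$ of $t+2$ further vertices that are adjacent to all of $K$. The set $S$ need not be stable. The next lemma is a weighted version of the contraction of reducers in [11].

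**Lemma 2.** *Let $G$ be an instance with penalties and maximum degree at most $\Delta$ that contains a block. In polynomial time, one can construct an instance $G'$ with fewer vertices and maximum degree at most $\Delta$, and turn any optimal solution of $G'$ into an optimal solution of $G$.*

**Proof.** Let $(K,S)$ be the block. By the degree bound, $K$ has no neighbors outside $K\cup S$, and each vertex of $S$ has at most $t+1$ such neighbors.

Call a partial coloring of $G[K\cup S]$ *uniform* if all vertices of $S$ are colored and have the same color. Let $\alpha$ be the least cost of a uniform partial coloring, and $\beta$ the least cost of a nonuniform one. Both are found by enumeration, and both are at most the total edge weight. Put $\gamma=\min\{\alpha,\beta\}$.

To obtain $G'$, delete $K$ and the edges inside $S$, and merge $S$ into one vertex $z$, adding the weights of parallel edges. Give $z$ the penalty $\beta-\gamma$. By (1), the degree of $z$ is at most $(t+2)(t+1)\le\Delta$. No other degree increases.

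Take any partial coloring of $G$. If it is uniform on the block, give $z$ the color of $S$. Otherwise leave $z$ uncolored. In either case the cost drops by at least $\gamma$. Hence $\mathrm{opt}(G)\ge\mathrm{opt}(G')+\gamma$.

For the converse, fix any partial coloring outside the block and any nonuniform partial coloring of the block. We claim that the colors on the block can be permuted so that no edge leaving it is monochromatic. Let $S_1,S_2,\dots$ be the nonempty color classes within $S$, in order of nonincreasing size. There are at most $t+2$ of them. Nonuniformity gives $|S_1|\le t+1$, and for $j\ge2$ we have $|S_j|\le(t+2)/2\le t$.

Choose new colors for these classes in order. The class $S_j$ must avoid the colors of its outside neighbors and those chosen before. This excludes at most

$$|S_j|(t+1)+j-1\le(t+1)^2<k$$

colors, so a choice exists. Extending the choices to a permutation proves the claim.

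Now take a partial coloring of $G'$ and keep it outside the block. If $z$ is colored and $\alpha\le\beta$, use a cheapest uniform partial coloring of the block, permuted so that $S$ gets the color of $z$. Otherwise use a cheapest nonuniform one, permuted as in the claim. In either case the cost increases by at most $\gamma$. An optimal solution of $G'$ thus yields an optimal solution of $G$. $\square$

Call a graph *critical* if it is not $k$-colorable but all its proper subgraphs are. A critical graph has chromatic number $k+1$ and minimum degree at least $k$.

**Lemma 3.** *Let $G$ have maximum degree at most $\Delta$ and no block. In polynomial time, one can find disjoint vertex sets $U_1,\dots,U_s$, each of size at most $(\Delta+1)^3$, such that every critical subgraph of $G$ lies within one of them.*

**Proof.** Let $H$ be a critical subgraph, and suppose that it has a $k$-reducer $(K,S)$. Since $G$ has no block, $|S|\le t+1$. Thus $S$ has at most $(t+1)^2<k$ neighbors outside $K$. Color $H-K-S$ properly, give all of $S$ a color that these neighbors miss, and give $K$ the remaining colors. This is a proper $k$-coloring of $H$, a contradiction.

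By (A) and criticality, $H$ therefore has a vertex adjacent to all its other vertices. In particular, $H$ has at most $\Delta+1$ vertices. All critical subgraphs can thus be listed by inspecting the closed neighborhoods of $G$.

Suppose that two critical subgraphs share a vertex. This vertex has at least $k$ neighbors in each of them and at most $\Delta$ in all. So the subgraphs share at least $2k-\Delta+1=k-t+1$ vertices. By (1), $2(k-t+1)>\Delta+1$. Hence two critical subgraphs that both meet a third also meet each other.

Sharing a vertex is therefore an equivalence relation on critical subgraphs. Let $U_1,\dots,U_s$ be the vertex sets of the unions of its classes. They are disjoint. Each lies within distance three of one vertex, which gives the bound on its size. $\square$

**Proof of Theorem 2.** Blocks can be found by enumeration. Apply Lemma 2 until none is left. The total edge weight never increases, and it bounds every new penalty, so all numbers keep polynomial length. Let $G$ be the resulting instance, and take the sets of Lemma 3.

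Solve each $G[U_i]$ by enumeration. As the sets are disjoint and all weights and penalties are nonnegative,

$$\mathrm{opt}(G)\ge\sum_i\mathrm{opt}(G[U_i]). \tag{2}$$

Delete from $G$ the vertices that these solutions leave uncolored and the edges that they make monochromatic. What remains of each $G[U_i]$ is $k$-colorable. By Lemma 3, the remaining graph has no critical subgraph, so it is $k$-colorable too. Color it properly by (B).

As a partial coloring of $G$, the result pays only for deleted vertices and deleted edges. Its cost is thus at most the right-hand side of (2), and it is optimal. Lemma 2 carries it back to the original instance. $\square$

**Corollary 1.** *Fix $k\ge k_0$ and a degree bound $D$. With nonnegative weights and any of the three neighborhoods, finding a local optimum of the $k$-GGCP is PLS-complete if $D\ge\delta_k$, and can be done in polynomial time if $D<\delta_k$. The same holds for $k\in\{3,4\}$ and $m$-FLIP with $m\ge4$.*

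**Proof.** A global optimum is a local optimum, so the first statement follows from Theorems 1 and 2.

For $k\in\{3,4\}$ we have $\delta_k=k+1$, and Theorem 1 gives the hardness. At degree at most $k$, every component other than $K_{k+1}$ can be properly $k$-colored in polynomial time, by Brooks' theorem [9]. In $K_{k+1}$, it is optimal to make a lightest edge the only monochromatic one. $\square$

## 5. Iterative improvement may be slow below the threshold

When the starting coloring is prescribed, colors can be excluded without Lemma 1. To *pin* a vertex against color $c$, we add a new properly colored $K_k$ and join the vertex to its member of color $c$. The edges inside these cliques will be too heavy for an improving flip to change them.

**Theorem 3.** *Fix $k\ge3$. The $k$-GGCP with FLIP and positive weights has the all-exp property on graphs of maximum degree $k+1$. On graphs $(V,E)$ with nonnegative weights and maximum degree at most $k$, iterative improvement stops within $|E|^2$ iterations if each flipped vertex receives a best color.*

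As in [7,10], we use a chain of modules, each of which runs the next one repeatedly and waits for it to finish. We first describe the modules by Boolean signals, using the C-elements of asynchronous circuit theory [13]. A signal with rule $C(u,v)$ is *enabled* when $u=v$ and its own value differs from theirs. A signal with rule $\overline C(u,v)$ is enabled when $u=v$ and its own value equals theirs. A signal whose rule is a Boolean formula is enabled when it differs from the value of that formula. A step changes one enabled signal.

Module $i$, for $1\le i\le n$, consists of six signals with the rules

$$\begin{aligned}
s_i&:\ \overline C(x_i,p_i), & a_i&:\ x_i\wedge s_i, & p_i&:\ C(a_i,y_{i-1}),\\
b_i&:\ \neg s_i\wedge\neg p_i, & y_i&:\ C(b_i,y_{i-1}), & x_{i-1}&:\ a_i\vee b_i.
\end{aligned}$$

Here $x_n$ is the constant 1, and $y_0$ is another name for $x_0$. A module is *at rest* if $s_i=1$ and its other five signals are 0.

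**Lemma 4.** *Suppose that modules $1,\dots,i$ are at rest and $x_i$ is held at 1. Then exactly one of their signals is enabled at each moment until $y_i$ becomes 1, after which none is. This run $A_i$ has at least $2^i$ steps.*

*If $x_i$ is then held at 0, exactly one of their signals is enabled at each moment until $y_i$ becomes 0. After this run $B_i$, the modules are at rest and none of their signals is enabled.*

**Proof.** We use induction on $i$. The table lists the successive states of module $i$. Its fourth column gives all enabled signals of this module, as read from the six rules.

| $x_i$ | $s_i\,a_i\,p_i\,b_i\,y_i$ | $x_{i-1}\,y_{i-1}$ | Enabled | Lower modules |
|---|---|---|---|---|
| 1 | 1 0 0 0 0 | 0 0 | $a_i$ | |
| 1 | 1 1 0 0 0 | 0 0 | $x_{i-1}$ | |
| 1 | 1 1 0 0 0 | 1 0 | none | $A_{i-1}$ |
| 1 | 1 1 0 0 0 | 1 1 | $p_i$ | |
| 1 | 1 1 1 0 0 | 1 1 | $s_i$ | |
| 1 | 0 1 1 0 0 | 1 1 | $a_i$ | |
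| 1 | 0 0 1 0 0 | 1 1 | $x_{i-1}$ | |
| 1 | 0 0 1 0 0 | 0 1 | none | $B_{i-1}$ |
| 1 | 0 0 1 0 0 | 0 0 | $p_i$ | |
| 1 | 0 0 0 0 0 | 0 0 | $b_i$ | |
| 1 | 0 0 0 1 0 | 0 0 | $x_{i-1}$ | |
| 1 | 0 0 0 1 0 | 1 0 | none | $A_{i-1}$ |
| 1 | 0 0 0 1 0 | 1 1 | $y_i$ | |
| 1 | 0 0 0 1 1 | 1 1 | none | |
| 0 | 0 0 0 1 1 | 1 1 | $s_i$ | |
| 0 | 1 0 0 1 1 | 1 1 | $b_i$ | |
| 0 | 1 0 0 0 1 | 1 1 | $x_{i-1}$ | |
| 0 | 1 0 0 0 1 | 0 1 | none | $B_{i-1}$ |
| 0 | 1 0 0 0 1 | 0 0 | $y_i$ | |
| 0 | 1 0 0 0 0 | 0 0 | none | |

For $i=1$, the rows with $x_0\ne y_0$ do not occur, and $A_1$ has ten steps. Let $i>1$. By induction, no lower signal is enabled in a row with $x_{i-1}=y_{i-1}$. In the other rows, the lower modules perform the indicated run, which changes $y_{i-1}$ only in its last step. Since $A_i$ contains $A_{i-1}$ twice, the bound follows. $\square$

**Proof of Theorem 3.** Color 1 represents the value 1, and color 2 represents the value 0. Give the signals

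$$s_n,a_n,p_n,b_n,y_n,x_{n-1},\ \dots,\ s_1,a_1,p_1,b_1,y_1,x_0$$

the *scales* $100^{6n},100^{6n-1},\dots,100$, in this order.

A signal of scale $w$ is represented by a path $v_0,\dots,v_r$. We take $r=2$ for $s_i$ and $b_i$, and $r=3$ otherwise. We call $v_0$ the *head* and $v_r$ the *output*. The output of the constant $x_n$ is the vertex of color 1 in a separate properly colored $K_k$. The edge $v_1v_2$ has weight $2w$, and the edge $v_2v_3$, if present, has weight $w$. The other edges depend on the type of rule.

- *Rules $C$ and $\overline C$.* The edge $v_0v_1$ has weight $4w$. The head is joined to the output of the first argument with weight $4w$, and to that of the second with weight 1.
- *Formula rules.* Let $\kappa=1$ for $a_i$, let $\kappa=2$ for $b_i$ and $x_{i-1}$, and put $\bar\kappa=3-\kappa$. The edge $v_0v_1$ has weight $6w$. The head is joined to the outputs of both arguments with weight $20w$, and it is pinned against color 3 with weight $10w$. The vertex $v_1$ is pinned against $\kappa$ with weight $3w$.

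Let $M$ exceed the sum of all these weights. Pin the heads of formula rules against each of $4,\dots,k$, and all other path vertices against each of $3,\dots,k$, with weight $M$. All clique edges have weight $M$ as well.

Each signal is an argument of at most two rules, so the maximum degree is $k+1$. There are $O(n)$ vertices, and the weights have $O(n)$ bits. We will start from a coloring of cost less than $M$, so no edge of weight $M$ ever becomes monochromatic.

The *effective color* of a path vertex is its color, except that color 3 on the head of a formula rule counts as $\kappa$. A path is *settled* if its effective colors alternate. We make three observations.

First, for $j\ge1$, the unique best color of $v_j$ is the one opposite to the effective color of $v_{j-1}$. For $v_1$ in a formula rule, this follows from $6w>3w+2w$ and $3w>2w$. In all other cases, the edge to $v_{j-1}$ outweighs the other edges of weight less than $M$ at $v_j$ together. Here we use that the edges from an output to other paths weigh at most $2\cdot20w/100<w$ in total.

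Second, consider a settled path with rule $C$ or $\overline C$. Its head has an improving flip exactly when both arguments have the color of the head. That flip gains 1, and it is not undone while the arguments stay fixed.

Third, consider the head of a formula rule. If both arguments have color $\kappa$, its unique best color is $\bar\kappa$, which costs at most $6w$. Otherwise $\bar\kappa$ costs at least $20w$, more than color 3. In that case $\bar\kappa$ also costs more than $\kappa$, provided that $v_1$ has color $\bar\kappa$. Define the *target* of the head to be $\bar\kappa$ if both arguments have color $\kappa$, and $\kappa$ otherwise. On a settled path, an improving flip that changes the effective color of the head thus exists exactly when that color differs from the target. Such a change is not undone while the arguments stay fixed. Until $v_1$ flips, this is because the cost at the head only decreases, and afterwards the comparisons above apply.

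On a settled path, the output has the effective color of the head if $r=2$, and the opposite color if $r=3$. By our choice of $r$, the head can therefore change its effective color exactly when its signal is enabled.

Start with settled paths that represent all modules at rest. Suppose that all paths are settled and exactly one signal is enabled. Only its head can change effective color, and the run cannot stop before it does. Then $v_1,\dots,v_r$ must flip in turn. No other effective color can change in the meantime, since no output changes before $v_r$ does. All paths are then settled again, and one step of the signals has been made. By Lemma 4, every run has at least $2^n$ iterations.

For the second statement, discard the edges of weight 0 and rank the others $1,2,\dots$ by nondecreasing weight. Consider an improving flip to a best color. If some color is absent from the neighborhood, the flip removes at least one monochromatic edge and creates none. Otherwise the vertex has $k$ neighbors with distinct colors, and the flip replaces one monochromatic edge by a lighter one. In both cases the sum of the ranks of the monochromatic edges decreases. This sum is at most $|E|^2$. $\square$

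We conclude with the two neighborhoods for which [16] left the running time open.

**Theorem 4.** *Fix $k\ge3$ and $m\ge2$. The $k$-GGCP with $m$-FLIP and positive weights has the all-exp property on graphs of maximum degree $k+1$.*

**Proof.** Take a graph $G$ of maximum degree four and its starting 2-coloring from [12]. Let $W$ exceed its total weight. Every graph of maximum degree four is a subgraph of a 4-regular graph. By Petersen's 2-factor theorem, the edges of $G$ therefore split into two subgraphs of maximum degree at most two.

Replace each vertex $v$ by a path $v^1,\dots,v^m$, colored alternately with 1 and 2, starting with the color of $v$. Place the edges of the first subgraph between the vertices $v^1$, and those of the second between the vertices $v^m$. The maximum degree is now at most three.

A *$c$-tower* of height 0 is a single vertex of color $c$, its root. A $c$-tower of height $h\ge1$ is a properly colored $K_k$ whose vertex of color $c$ is the root, and in which each other vertex is joined to the root of its own $c$-tower of height $h-1$. In a proper recoloring that changes the root, another vertex of the clique takes color $c$, so the root of a lower tower changes too. By induction, at least $h+1$ vertices change.

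For $c=3,\dots,k$, join each path vertex to the root of its own $c$-tower of height $m$. Give weight $W$ to all edges that do not come from $G$. The maximum degree is at most $k+1$, and the number of vertices has grown by a constant factor.

The starting cost is below $W$, so an improving move keeps all edges of weight $W$ proper. It cannot change the root of a tower of height $m$, and it must change a path vertex. It therefore exchanges colors 1 and 2 on one whole path, which uses all $m$ flips and leaves the towers unchanged. Thus every run corresponds, move for move, to a run of FLIP on $G$. $\square$

**Theorem 5.** *Fix $k\ge3$. The $k$-GGCP with VD-FLIP and positive weights has the all-exp property on graphs of maximum degree $k+3$, where the vertex order that breaks ties is part of the instance.*

**Proof.** Let $G=(V,E)$ and $W$ be as in the previous proof. Pin each $v\in V$ against $3,\dots,k$. Join $v$ to a new vertex, its *guard*, which has color 3 and is pinned against $4,\dots,k$. All these new edges, including those inside the cliques, have weight $3W$.

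Add a separate clique $q_1,\dots,q_k$ with edges of weight $3W$, in which $q_j$ has color $j$. Add two vertices $u_2,u_3$ of color 1, each joined to $q_2,\dots,q_k$. The edges $u_2q_2$ and $u_3q_3$ have weight $W$, and the other edges at $u_2$ and $u_3$ have weight $2W$. The maximum degree is at most $k+3$. The guards come first in the vertex order.

Call a coloring *standard* if it extends a 2-coloring of $G$ by the colors just specified. Its cost equals that of the 2-coloring and is less than $W$. Consider a pass from a standard coloring whose restriction to $G$ is not FLIP-optimal.

The pass begins with improving flips. Each of them is an improving flip between colors 1 and 2 in $G$, so the coloring stays standard. After at least one and at most $|V|$ such flips, the pass reaches a standard coloring $c'$ in which no unflipped vertex has an improving flip.

The guard of $v$ can now move at cost 0 to the color in $\{1,2\}$ that $v$ does not have. This is its only flip of cost 0, and it creates no improving flip. By the vertex order, the pass next flips all guards in this way.

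Now every flip of an unflipped vertex other than $u_2$ and $u_3$ makes an edge of weight $3W$ monochromatic and raises the cost by at least $2W$. The cheapest flip of $u_j$ is to color $j$, and it raises the cost by $W$. These statements remain true after one of $u_2,u_3$ has flipped. Hence the next two steps give $u_2$ and $u_3$ the colors 2 and 3.

They keep these colors for the rest of the pass. The $k-1$ vertices $q_2,\dots,q_k$ cannot have distinct colors that avoid both 2 and 3. Every coloring after the guard flips therefore costs at least $W$. So $c'$ is the earliest cheapest coloring of the pass, and it is the VD-FLIP neighbor.

Each iteration thus leads to a standard coloring and makes at most $|V|$ improving flips in $G$, until the 2-coloring is FLIP-optimal. From the starting coloring of [12], this takes exponentially many iterations. $\square$
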